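\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$}

\def\expe{\mathbb{E}}
\def\P{\mathsf{P}}
\def\argmax{\mathop{\rm arg\,max}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\bar{\chi}(G)}
\newcommand{\gap}{\bar{\Delta}}

\title{What Does Silence Cost?\\ A Short Proof and a Correction for ComEx in Cooperative Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ComEx protocol of Madhushani and Leonard, an agent in a cooperative bandit reports a reward to its neighbors only if the arm it pulled is not its empirically best arm. Their main theorem bounds the group regret of ComEx-UCB by a $\log T$ term that scales with the clique covering number, plus a term proportional to the reward gaps. We show that this inequality is false as stated: with $N$ agents and two arms, regret can be of order $N^{3/2}$ while the stated bound is of order $\sqrt N\log N$. We give a one-page proof of a corrected theorem. It has the same algorithm, hypotheses and $\log T$ term, and one further term, independent of $T$, which our example matches up to a constant factor. The proof needs a single maximal inequality and no peeling. It recovers the original inequality on every graph once $T$ is large enough. The same lemmas prove the original bound on communication cost in a stronger form.
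\end{abstract}

\section{Introduction}
Agents who face the same bandit problem learn faster if they pool their observations, but pooling everything takes a number of messages linear in the horizon $T$. \citet{ML21} proposed ComEx, in which an agent shares a reward when it explores and stays silent when it pulls its empirically best arm. They combined this protocol with the Upper Confidence Bound (UCB) rule. For $N$ agents on a graph $G$, their main theorem (Theorem~1 there) asserts that group regret satisfies
\begin{align}
\expe[R(T)]\le \sum_{k=2}^K\frac{8(\xi+1)\sigma^2}{\Delta_k}\cc\log T+\sum_{k=2}^K\Delta_k\, g(4N).\label{eq:claimR}
\end{align}
Their Theorem~2, whose proof uses \eqref{eq:claimR}, asserts that the number of messages satisfies
\begin{align}
\expe[L(T)]\le 8(\xi+1)\sigma^2\left[\frac{N}{\gap^2}+\sum_{k=2}^K\frac{\cc}{\Delta_k^2}\right]\log T+Kg(7N).\label{eq:claimL}
\end{align}
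The notation is defined in Section~\ref{sec:model}; the terms $g(\cdot)$ here depend only on $G$ and are $O(N\log N)$.\footnote{Both bounds are printed with $\sigma$ in place of $\sigma^2$. We read this as a misprint, since the lemmas of that paper have $\sigma^2$, as rescaling the rewards requires. Our counterexample has $\sigma=1$ and applies to either reading.}

Shared pulls of a suboptimal arm are easy to count, because each one informs a whole clique. The difficulty lies in the other pulls:

\textit{How often does an agent pull a suboptimal arm without telling anyone?}

We answer this by spending only four fifths of the optimal arm's confidence width on optimism. The spare fifth ensures that, outside rare events, an agent pulls a suboptimal arm only when it has observed the optimal arm at least $1/25$ as often. Both estimates therefore soon become accurate, after which the agent ranks the two arms correctly and shares the pull. One line of algebra gives both this fact and the usual logarithmic cap on observations.

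The resulting bound is $O(1+\sigma^2/\Delta_k^2)$ silent pulls of arm $k$ per agent. Inequality \eqref{eq:claimR} has no room for such a term, and we show that it is false. So we do not prove \eqref{eq:claimR} for all parameters. We prove it with the missing term added, and without that term for long horizons.

\medskip\noindent\textbf{Key contributions.}
\begin{itemize}[leftmargin=20pt]
\item We give a short proof that ComEx-UCB has group regret $O(K\cc\log T+KN)$, with the $\log T$ term of \eqref{eq:claimR} or a smaller one (Theorem~\ref{thm:regret}).
\item We prove \eqref{eq:claimL} for all parameters, and replace $N$ by $\cc$ in the coefficient of $\log T$ (Theorem~\ref{thm:cost}).
\item We disprove \eqref{eq:claimR} by an example on which our regret bound is tight up to a constant factor (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}
\noindent\textbf{Sharing when exploring.}
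The paper \citet{ML20} introduced the communication rule, gave an $O(\log T)$ bound on its cost, and studied regret by simulation. The closest work is \citet{ML21}. From it we keep the split into shared and silent pulls, the exponential supermartingale based on previsible sharing decisions, and the comparison of confidence widths when a pull of the optimal arm is shared. We dispense with its peeling argument, its integral estimates and its decomposition at random times. We know of no other proof of its regret theorem and of no earlier correction.

\noindent\textbf{Decentralized reward sharing.}
The paper \citet{Kolla} studied UCB agents who always share rewards with their neighbors. Counting over a clique cover, as in Lemma~\ref{lem:clique}, is a known device. It appears in \citet{Caron} for side observations and in \citet{Dubey} and \citet{ML21} for networks of agents.

\noindent\textbf{Analysis of UCB.}
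The index and its basic analysis are due to \citet{Auer}. Lemma~\ref{lem:max} is a standard consequence of the inequality of \citet{Ville}; see \citet{Howard}. The slack $\eps$ that makes the union bound in Lemma~\ref{lem:opt} summable is taken from \citet[Chapter~8]{LS}. Summing deviation probabilities over sample counts is also standard; see \citet{Combes}. Our addition is the use of the spare fraction of the width to control silent pulls.

\noindent\textbf{Communication cost.}
Other algorithms attain a cost independent of $T$. The paper \citet{Wang} uses a leader, and its analysis also rests on the empirically best arm rarely being wrong. The paper \citet{Yang} uses arm elimination. Neither gives an analysis of ComEx-UCB.

\section{ComEx: Model and Protocol}\label{sec:model}
\noindent\textbf{Notations.}
Logarithms are natural and $[M]=\{1,\dots,M\}$. The agents $[N]$ are the vertices of an undirected graph $G$, in which agent $i$ has degree $d^{(i)}$. The clique covering number $\cc$ is the least number of cliques that partition the vertices. The function in \eqref{eq:claimR} and \eqref{eq:claimL} is
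\[
g(M)=M+12N\log 3+15\sum_{i=1}^N\log(d^{(i)}+1).
\]

\noindent\textbf{Cooperative stochastic bandits.}
There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $\gap=\Delta_2$. At time step $t=1,2,\dots$ agent $i$ pulls an arm $A_t^{(i)}$ and observes its reward.

\smallskip\noindent\textbf{Assumptions:}\\
\indent(\textbf{A1}) Given the past and the current decisions, the rewards of a time step are independent, each with the distribution of the arm pulled.\\
\indent(\textbf{A2}) For a known $\sigma>0$, a reward $X$ from any arm $k$ satisfies $\expe\, e^{\lambda(X-\mu_k)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

\smallskip\noindent\textbf{Communication over a general graph.}
If an agent \emph{shares} a pull, all its neighbors observe the arm and the reward before the next time step. Otherwise the pull is \emph{silent}. Let $N_k^{(i)}(t)$ be the number of rewards of arm $k$, its own included, that agent $i$ has observed by the end of step $t$. Let $\hmu_k^{(i)}(t)$ be their average. For a parameter $\xi$, the confidence width is
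\[
C_k^{(i)}(t)=\sigma\sqrt{\frac{2(\xi+1)\log t}{N_k^{(i)}(t)}}.
\]
An unobserved arm has average $0$ and width $+\infty$.

\begin{definition}{\normalfont(ComEx-UCB; \citealp{ML21})}
At step $1$ every agent pulls an independent uniformly random arm and shares the pull.\footnote{All averages are tied at this point. That every agent shares at step $1$ is specified at the start of Appendix~B of \citet{ML21}. Our upper bounds do not depend on what is pulled or shared at step $1$.} For $t\ge1$, agent $i$ pulls
\[
A_{t+1}^{(i)}=\argmax_{k}\Big(\hmu_k^{(i)}(t)+C_k^{(i)}(t)\Big),
\]
and shares the pull if and only if $A_{t+1}^{(i)}\ne\argmax_k\hmu_k^{(i)}(t)$. Ties are broken arbitrarily, before the rewards are drawn.
\end{definition}

\noindent\textbf{Regret and communication cost.}
Let $n_k^{(i)}(T)$ count the pulls of arm $k$ by agent $i$ in the first $T$ steps. Group regret is $R(T)=\sum_{i}\sum_{k\ge2}\Delta_kn_k^{(i)}(T)$. The communication cost $L(T)$ is the total number of shared pulls in these steps.

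\section{Decentralized Cooperative Bandits}
\subsection{Upper bounds for instantaneous reward sharing}
We start with the corrected regret theorem.

\begin{theorem}\label{thm:regret}{\normalfont(Group regret of ComEx-UCB)}
Let $N$ agents run ComEx-UCB with $\xi\ge1.1$ on any graph $G$. For all $T\ge1$ and $0<\delta\le1/4$,
\[
\expe[R(T)]\le\sum_{k=2}^K\left[\frac{2(\xi+1)\sigma^2}{(1-2\delta)^2\Delta_k}\cc\log T+\frac{16N\sigma^2}{\delta^2\Delta_k}+2N\Delta_k\right].
\]
In particular, taking $\delta=1/4$,
\begin{align}
\expe[R(T)]\le\sum_{k=2}^K\frac{8(\xi+1)\sigma^2}{\Delta_k}\cc\log T+N\sum_{k=2}^K\left(2\Delta_k+\frac{256\sigma^2}{\Delta_k}\right).\label{eq:ours}
\end{align}
\end{theorem}

\begin{proofsketch}
Let $\eps=\delta\Delta_k$. Unless an estimate deviates, an agent that pulls arm $k$ has $C_k>(\Delta_k-2\eps)+C_1/5$. The first summand caps $N_k$ at $O(\log T)$. The second gives $N_1>N_k/25$, so the pull is shared except with probability exponentially small in $N_k$. Shared pulls below the cap are counted one clique at a time. Appendix~\ref{app:regret} contains the full proof.
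\end{proofsketch}

\begin{remark}\label{rem:recover}
Bound \eqref{eq:ours} is $O(K\cc\log T+KN)$, with constants depending on $\xi$, $\sigma$ and the gaps. This is the order that \citet{ML21} state for full communication. Theorem~\ref{thm:regret} also gives \eqref{eq:claimR} itself in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item $\cc\log T\ge80N$. Take $\delta=1/6$ and use $\frac92(\xi+1)\cc\log T+576N\le8(\xi+1)\cc\log T$.
\item $\frac1N\sum_i\log(d^{(i)}+1)\ge18\sigma^2/\gap^2$. Use \eqref{eq:ours} and $g(4N)\ge2N+256N\sigma^2/\gap^2$.
\end{enumerate}
Letting $T\to\infty$ and then $\delta\to0$ bounds $\limsup_T\expe[R(T)]/\log T$ by one quarter of the coefficient in \eqref{eq:claimR}.
\end{remark}

Silent pulls cost no messages, and the communication bound needs no additional term.

\begin{theorem}\label{thm:cost}{\normalfont(Communication cost of ComEx-UCB)}
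Let $N$ agents run ComEx-UCB with $\xi\ge1.1$ on any graph $G$. For all $T\ge1$,
\begin{align}
\expe[L(T)]\le8\sigma^2\left[\frac1{\gap^2}+\sum_{k=2}^K\frac{\xi+1}{\Delta_k^2}\right]\cc\log T+\frac{16N\sigma^2}{\gap^2}+(4K+9)N,\label{eq:oursL}
\end{align}
and \eqref{eq:claimL} holds.
\end{theorem}

\begin{proofsketch}
We apply the clique count to every arm, including the optimal one. A pull of the optimal arm is shared only if some other arm looks at least as good and has at least as many observations. This is unlikely once the optimal arm has $8\sigma^2\gap^{-2}\log T$ observations. Appendix~\ref{app:cost} contains the full proof.
\end{proofsketch}

\subsection{A lower bound for instantaneous reward sharing}
Next we show that the term $N\sigma^2/\Delta_k$ cannot be removed from \eqref{eq:ours}.

\begin{theorem}\label{thm:lower}{\normalfont(Regret caused by silence)}
Let $N\ge2$ agents run ComEx-UCB on the complete graph with $\sigma=1$ and $\xi\ge1.1$. Let there be two arms: arm $1$ is Gaussian with mean $\Delta=N^{-1/2}$ and variance $1$, and arm $2$ always pays $0$. Then for $T=N+2$,
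\[
\expe[R(T)]\ge\frac{N}{80\Delta}=\frac{N^{3/2}}{80}.
\]
Hence, for each $\xi$, inequality \eqref{eq:claimR} fails for all large $N$.
\end{theorem}

\begin{proofsketch}
With constant probability the first two batches of rewards from arm $1$ have negative sums. The agents then act in unison. A joint pull of arm $1$ is shared and gives each agent $N$ observations, whereas a joint pull of arm $2$ is silent and gives each agent one. After one joint pull of arm $1$, the count of arm $2$ needs at least $N$ steps to catch up. Appendix~\ref{app:lower} contains the full proof.
\end{proofsketch}

\begin{remark}
On this instance the right side of \eqref{eq:ours} is $(256+o(1))N^{3/2}$, so Theorems~\ref{thm:regret} and~\ref{thm:lower} agree up to a constant factor.
\end{remark}

\begin{remark}{\normalfont(The gap in the original proof)}
To bound silent pulls, the proof of Lemma~2 in \citet{ML21} passes from $\hmu_k\ge\hmu_1>\mu_1-C_1$ to $\hmu_k\ge\mu_k+C_k$. This step is valid when $C_1+C_k\le\Delta_k$. It is applied, however, during the initial period, in which both widths may be far larger than $\Delta_k$.
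\end{remark}

\section{Discussion}
\paragraph{Limitations.}
Theorem~\ref{thm:lower} establishes tightness only for two arms with gap $\sigma/\sqrt N$, and we have not optimized constants. We treat instantaneous reward sharing only. The message passing bound in Theorem~3 of \citet{ML21} reduces to \eqref{eq:claimR} when messages travel one hop, so it too needs a correction. We make no claim about their leader-follower results.

\paragraph{Future extensions.}
It would be useful to find the exact dependence of the additive term on $N$, $K$ and the gaps, and to carry the argument over to delayed messages.

\section{Conclusion}
ComEx-UCB achieves the $\log T$ regret term and the communication cost claimed for it, and one maximal inequality together with a clique count proves both. Silence adds regret of order at most $N\sum_{k\ge2}(\Delta_k+\sigma^2/\Delta_k)$. This does not grow with the horizon, but it can dominate when the group is large and the gaps are small.

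\appendix

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
Dividing all rewards by $\sigma$ changes no decision, so we take $\sigma=1$. We omit the superscript $(i)$ when the agent is fixed. The only outside result we use is Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\P(\exists t: M_t\ge a)\le1/a$ for all $a>0$.

\begin{lemma}\label{lem:max}{\bf(Maximal inequality)}
For any agent, any arm $k$, any reals $s,x>0$ and either choice of sign,
\[
\P\big(\exists t:\ N_k(t)\ge s,\ \pm(\hmu_k(t)-\mu_k)\ge x\big)\le e^{-sx^2/2}.
\]
\end{lemma}
\begin{proof}
Let $M_t=\exp\big(N_k(t)\,[\pm x(\hmu_k(t)-\mu_k)-x^2/2]\big)$. Each observed reward $X$ of arm $k$ multiplies $M$ by $e^{\pm x(X-\mu_k)-x^2/2}$. Which rewards the agent observes in a step is settled before they are drawn, so $M$ is a supermartingale by (A1) and (A2). On the stated event it reaches $e^{sx^2/2}$.
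\end{proof}

\begin{lemma}\label{lem:opt}{\bf(Optimism)}
For any agent, any $t\ge1$ and any $\theta,\eps>0$,
\[
\P\big(\hmu_1(t)+\theta C_1(t)\le\mu_1-\eps\big)\le2\eps^{-2}\,t^{-\theta^2(\xi+1)}.
\]
\end{lemma}
\begin{proof}
The event requires $N_1(t)=s$ for some $s\ge1$. By Lemma~\ref{lem:max} with $x=\eps+\theta\sqrt{2(\xi+1)(\log t)/s}$, the value $s$ contributes at most $e^{-s\eps^2/2}\,t^{-\theta^2(\xi+1)}$. Sum over $s$, using $\sum_{s\ge1}e^{-cs}\le1/c$.
\end{proof}

For $\eta\ge0$, call a pull of arm $k$ by agent $i$ at step $t+1\le T$ \emph{$\eta$-covered} if it is shared and $N_k^{(i)}(t)\le\eta$.

\begin{lemma}\label{lem:clique}{\bf(Clique count)}
The group makes at most $\cc\eta+N$ pulls of arm $k$ that are $\eta$-covered.
\end{lemma}
\begin{proof}
In a clique $\mathcal C$, consider the last step at which some member makes such a pull. That member has observed all such pulls made in $\mathcal C$ at earlier steps, so there were at most $\eta$ of them. The last step adds at most $|\mathcal C|$. Sum over a partition into $\cc$ cliques.
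\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Fix $k\ge2$ and put
\[
\eps=\delta\Delta_k\le\frac{\Delta_k}4,\qquad \eta=\frac{2(\xi+1)\log T}{(\Delta_k-2\eps)^2}.
\]
Suppose a fixed agent pulls arm $k$ at step $t+1\le T$ with $N_k(t)\ge1$, and evaluate all quantities at $t$. We claim that the pull is $\eta$-covered unless one of the following holds:
\[
\text{(a) }\hmu_k\ge\mu_k+\eps,\qquad
\text{(b) }\hmu_1+\tfrac45C_1\le\mu_1-\eps,\qquad
\text{(c) }\hmu_1\le\mu_1-3\eps\text{ and }N_1\ge N_k/25.
\]
Indeed, suppose all three fail. The sampling rule gives $\hmu_1+C_1\le\hmu_k+C_k<\infty$. Since (a) and (b) fail,
\begin{align}
C_k\ \ge\ \big(\hmu_1+\tfrac45C_1-\hmu_k\big)+\tfrac15C_1\ >\ (\Delta_k-2\eps)+\tfrac15C_1.\label{eq:key}
\end{align}
From $C_k>\Delta_k-2\eps$ we get $N_k\le\eta$. From $C_k>C_1/5$ we get $N_1\ge N_k/25$. Since (c) fails, it follows that $\hmu_1>\mu_1-3\eps\ge\mu_k+\eps>\hmu_k$, so the pull is shared. This proves the claim.

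It remains to count the exceptions. Each of the agent's pulls of arm $k$ increases $N_k$, so for each $n\ge0$ it makes at most one with $N_k=n$. For $n\ge1$, Lemma~\ref{lem:max} shows that this pull exists and satisfies (a) with probability at most $e^{-n\eps^2/2}$. With $s=n/25$ and $x=3\eps$, it gives the bound $e^{-9n\eps^2/50}$ for (c). By Lemma~\ref{lem:opt}, (b) holds at time $t$ with probability at most $2\eps^{-2}t^{-4/3}$, because $\frac{16}{25}(\xi+1)>\frac43$. Allowing one pull for $n=0$, the expected number of the agent's pulls of arm $k$ that are not $\eta$-covered is at most
\[
1+\sum_{n\ge1}e^{-n\eps^2/2}+\sum_{n\ge1}e^{-9n\eps^2/50}+\frac2{\eps^2}\sum_{t\ge1}t^{-4/3}
\le1+\frac{2+50/9+8}{\eps^2}\le1+\frac{16}{\eps^2}.
\]
Adding the covered pulls from Lemma~\ref{lem:clique} gives
\[
\sum_{i=1}^N\expe\big[n_k^{(i)}(T)\big]\le\cc\eta+2N+\frac{16N}{\eps^2}.
\]
Multiply by $\Delta_k$ and sum over $k\ge2$.
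\end{proof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}
Again take $\sigma=1$. Note that $9N\le(4K+9)N\le9KN\le Kg(7N)$. If $T\le9$, then $L(T)\le9N$ and both bounds hold. So let $T\ge10$ and put
\[
\eta_1=\frac{8\log T}{\gap^2},\qquad\eta_k=\frac{8(\xi+1)\log T}{\Delta_k^2}\quad(k\ge2).
\]
By Lemma~\ref{lem:clique}, the $\eta_k$-covered pulls of the arms $k\in[K]$ number at most $\cc\sum_{k=1}^K\eta_k+KN$ in total.

To count the remaining shared pulls, fix an agent. Let $F$ be the event that, for some $t$ and $k$, either
\begin{itemize}
\item $N_k(t)\ge\eta_1$ and $|\hmu_k(t)-\mu_k|\ge\gap/2$, or
\item $k\ge2$, $N_k(t)\ge\eta_k$ and $\hmu_k(t)-\mu_k\ge3\Delta_k/8$.
\end{itemize}
Lemma~\ref{lem:max} gives $\P(F)\le2K/T+KT^{-9(\xi+1)/16}\le3K/T$. So $F$ contributes at most $3K$ pulls in expectation. The first nine steps contribute at most $9$.

Now suppose that $F$ fails and that the agent shares a pull of arm $k$ at step $t+1$, where $9\le t<T$ and $N_k(t)>\eta_k$. If $k=1$, some arm $j\ne1$ has $\hmu_j\ge\hmu_1$. The sampling rule then forces $C_j\le C_1$, so $N_j\ge N_1>\eta_1$. Since $F$ fails,
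\[
\hmu_j<\mu_j+\gap/2\le\mu_1-\gap/2<\hmu_1,
\]
a contradiction. Hence $k\ge2$. Then $C_k\le\Delta_k/2$, and
\[
\hmu_1+C_1\le\hmu_k+C_k<\mu_k+\tfrac78\Delta_k\le\mu_1-\gap/8.
\]
By Lemma~\ref{lem:opt} with $\theta=1$ and $\eps=\gap/8$, the expected number of such steps is at most $128\gap^{-2}\sum_{t\ge9}t^{-2}\le16\gap^{-2}$. Each agent thus adds at most $3K+9+16\gap^{-2}$ to the covered pulls in expectation, which proves \eqref{eq:oursL}.

Finally, $\log T>2$ and $\cc\le N$ give
\[
8\cc\log T+16N\le16N\log T\le8(\xi+1)N\log T.
\]
Together with $(4K+9)N\le Kg(7N)$, this shows that \eqref{eq:oursL} implies \eqref{eq:claimL}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Both arms satisfy (A2) with $\sigma=1$. Let $B$ be the number of agents who pull arm $1$ at step $1$; by symmetry $\P(B\ge N/2)\ge1/2$. Draw i.i.d.\ rewards $Y_1,Y_2,\dots$ of arm $1$ in advance, independently of $B$. Hand them to the pulls of that arm in order of time step and then of agent. Put
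\[
S=Y_1+\dots+Y_B,\qquad S'=Y_{B+1}+\dots+Y_{B+N},\qquad \mathcal E=\{B\ge N/2,\ S<0,\ S'<0\}.
\]
Let $\Phi$ be the standard normal distribution function. Given $B=b\ge1$, the sums $S$ and $S'$ are independent, and they are negative with probabilities $\Phi(-\sqrt{b/N})\ge\Phi(-1)$ and $\Phi(-1)$. Since $\Phi(-1)>0.1586$,
\[
\P(\mathcal E)\ge\tfrac12\Phi(-1)^2>\tfrac1{80}.
\]

We claim that, almost surely on $\mathcal E$, at the end of each step $1\le t\le N+2$ all agents have identical counts and averages, with
\begin{align}
(N_1,\hmu_1)=\Big(B,\frac SB\Big)\qquad\text{or}\qquad(N_1,\hmu_1)=\Big(B+N,\frac{S+S'}{B+N}\Big).\label{eq:states}
\end{align}
This holds at $t=1$, when everything is shared. Suppose it holds at some $t\le N+1$. Then $\hmu_1<0=\hmu_2$. Both averages in \eqref{eq:states} have continuous distributions and the widths take finitely many values, so almost surely the two indices are not tied. Hence all agents pull the same arm at step $t+1$.
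\begin{itemize}
\item If it is arm $2$, nobody shares and each agent records one reward $0$. The claim persists.
\item If it is arm $1$, then $C_1>C_2$, and so
\[
N_1<N_2\le(N-B)+(t-1)\le\tfrac32N\le B+N.
\]
The bound on $N_2$ holds because no pull of arm $2$ has been shared after step $1$. The agents are therefore in the first state of \eqref{eq:states}. They all share, and they all move to the second state.
\end{itemize}
This proves the claim. It also shows that arm $1$ is pulled in at most one of the $N+1$ steps $2,\dots,N+2$. So on $\mathcal E$ the group pulls arm $2$ at least $N^2$ times, and
\[
\expe[R(N+2)]\ge\frac{N^2\Delta}{80}=\frac{N^{3/2}}{80}.
\]

On the complete graph $\cc=1$ and $d^{(i)}+1=N$, so the right side of \eqref{eq:claimR} equals
\[
\sqrt N\,\big[8(\xi+1)\log(N+2)+4+12\log3+15\log N\big]=O(\sqrt N\log N).
\]
This is less than $N^{3/2}/80$ for all large $N$. For example, with $\xi=1.1$ and $N=40{,}000$ it is below $71{,}000$, while the expected regret is at least $100{,}000$. \qed

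\end{document}
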